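\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\md}{\operatorname{d}_1}
\newcommand{\id}{\operatorname{id}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Polynomial rates for the stationary law and the impulse responses\\ of nonlinear functional autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
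\maketitle

\begin{abstract}
We study the functional autoregression of order 1 in which the regression operator is an unknown Lipschitz contraction and the innovation law is unknown. We assume that the leading basis coefficients of the innovation and of the regression term have bounded densities with exponential tails. Their scales decay at least exponentially, at a speed tied to the density bounds. In infinite dimension, and unless these bounds are very tight, neither the operator nor the innovation law can be estimated at a polynomial rate. We show that the stationary law can. If the decay is fast enough, its minimax rate in the Mallows metric is $n^{-1/4+o(1)}$, and a fitted autoregression attains it. If the innovation densities also have an exponential lower bound, average impulse responses can be estimated at a polynomial rate whose exponent tends to $1/2$ as the decay gets faster. If moreover these densities are H\"older continuous with any positive exponent and the shock has a bounded likelihood ratio, the estimate is root-$n$ asymptotically normal and a block multiplier bootstrap is consistent. This last result holds in every finite dimension, and in infinite dimension under very fast decay.\medskip\\
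\noindent{\bf Keywords:} Autoregression bootstrap; Curse of dimensionality; Functional time series; Impulse response; Mallows metric; Minimax rate; Wiener algebra

\noindent{\bf MSC 2020:} Primary: 62M10, 62R10, 62G20; Secondary: 62C20, 62G09
\end{abstract}

\section{Introduction}
Daily load profiles, yield curves and temperature fields are examples of curves which are recorded one after the other. The linear theory of such functional time series is well developed, see \cite{bosq}. The nonlinear theory rests largely on the kernel methods of \cite{fv}, and it suffers from the sparsity of every sample in a function space.

We consider the first order functional autoregression
\begin{equation}\label{model}
X_t=\Psi(X_{t-1})+\eps_t,\qquad t\in\Z,
\end{equation}
in a Hilbert space. The operator $\Psi$ is a contraction and the innovations are i.i.d.\ with law $\nu$. Both $\Psi$ and $\nu$ are unknown.

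\cite{zp} study the kernel estimate of $\Psi$ and its regression bootstrap. \cite{kf} carry the autoregression bootstrap of \cite{fkm} over to \eqref{model}. Their main difficulty is to show that the pseudo-series has approximately the law of the observed series. They solve it with a coupling, which bounds the discrepancy by the error in $\Psi$ plus the Mallows distance between the residual law and $\nu$. This raises the question which we address here: how accurately can the law and the dynamics of a nonlinear functional time series be recovered at all?

The known answers are discouraging. Nonparametric regression on an infinite-dimensional covariate typically converges more slowly than every power of $n$ \citep{mas,cc}. The same is true of the empirical measure in the Mallows metric \citep{lei}. Faster rates have been obtained by restricting the operator, for instance to linear operators \citep{mr} or to Urysohn operators \citep{st}.

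Impulse responses are the usual summary of nonlinear dynamics \citep{kpp}, and they meet a similar obstacle in finite dimension. \cite{gl} confine their kernel estimates to scalar series because of the curse of dimensionality. \cite{ballarin} and \cite{gon} develop semiparametric estimates. For the related problem of a mean with missing data, \cite{robins} show that a root-$n$ rate over H\"older classes in dimension $d$ requires the two nuisance functions to have total smoothness at least $d/2$.

We show that the two inputs of the autoregression bootstrap, $\Psi$ and $\nu$, are much harder to estimate than the quantities one wants to simulate with it. We assume bounded densities for the coefficients of $\eps_t$ and $\Psi(X_{t-1})$ and a decay condition, both stated in Section~\ref{sec3}. There is no mixing condition, and $\Psi$ is only Lipschitz. The results are as follows.
\begin{itemize}
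\item The stationary law can be estimated at a polynomial rate. For sufficiently fast decay the rate is $n^{-1/4}$ up to logarithms (Theorem~\ref{T1}).
\item In infinite dimension, and unless the density bounds are very tight, the exponent $1/4$ cannot be improved, while $\Psi$ and $\nu$ admit no polynomial rate (Theorem~\ref{T2}).
\item For innovation densities with two-sided exponential bounds, average impulse responses can be estimated at a polynomial rate. It is $n^{-1/2+o(1)}$ for superexponential decay (Theorem~\ref{T3}).
\item If these densities have any positive H\"older smoothness and the shock has a bounded likelihood ratio, then root-$n$ bootstrap inference is possible in every finite dimension, and in infinite dimension under very fast decay (Theorem~\ref{T4}).
\end{itemize}

The starting point is the representation of the stationary density as an average of shifted innovation densities, which is Condition (A3) of \cite{kf}. It makes the stationary density a convolution of two square integrable functions. The Fourier transform of such a convolution is integrable, however rough the two factors are. Summable Fourier coefficients can be estimated at a rate whose exponent does not depend on the dimension.

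Several ingredients are known. The inclusion of $L^2*L^2$ in the Wiener algebra is classical. Dimension-free rates under integrability of the Fourier transform go back to \cite{barron}; see \cite{cw} for time series and \cite{add} for Fourier thresholding of densities. The exponent $1/4$ is familiar from $\ell^1$-balls \citep{dj}. Root-$n$ convolution estimates of a marginal density are due to \cite{frees}, \cite{sw} and \cite{truquet}. They need accurate estimates of the separate summands, which are not available here. Our impulse response estimate uses the usual doubly robust score \citep{dml}. Its bias is controlled by $\ell^1$--$\ell^\infty$ duality, as in \cite{aiw} and \cite{bcnz}, where sparsity is assumed. To our knowledge it is new that the autoregression itself supplies this sparsity. The same holds for the resulting rates and for the lower bound, which has to show that the observed transitions do not help to beat $1/4$.

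Section~\ref{sec2} defines the estimates. Section~\ref{sec3} contains the assumptions and the theorems. The upper bounds and the limit theorem are proved in Section~\ref{sec4}. The examples and the lower bounds are treated in Appendix~\ref{app}.

\section{General notation and framework}\label{sec2}
Let $\cH$ be a real separable Hilbert space with orthonormal basis $(e_k)$. If $\cH$ has finite dimension, all indices stop at $\dim\cH$. We fix scales $\sigma_1\ge\sigma_2\ge\dots>0$ and bounds $e\le M_1\le M_2\le\dots$, and we set $u_K=K\log M_K$. For $x\in\cH$ and $y\in\R^K$ define
\[
S_Kx=\big(\langle x,e_k\rangle/\sigma_k\big)_{k\le K},\qquad \iota y=\sum_{k\le K}\sigma_ky_ke_k,\qquad \omega(y)=e^{-|y|_1}.
\]
We call the entries of $S_Kx$ the scores of $x$. A model is a pair $(\Psi,\nu)$. We observe $X_0,\dots,X_n$ from the causal stationary solution of \eqref{model}, and $\mu$ is the law of $X_0$. The Mallows metric of order 1 is
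\[
\md(\mu,\mu')=\sup\Big\{\int h\,\mathrm d(\mu-\mu') : h\colon\cH\to\R\text{ is 1-Lipschitz}\Big\}.
\]

Fix a horizon $r\ge1$, a shock $\delta\in\cH$ and a 1-Lipschitz functional $g$ with $g(0)=0$, for instance $g=\langle\cdot,v\rangle$ with $\|v\|\le1$. Set $m(x)=\E[g(X_r)\mid X_0=x]$. The average impulse response is
\[
\theta=\E[m(X_0+\delta)-m(X_0)].
\]
It is the expected change of $g(X_r)$ when $\delta$ is added to $\eps_0$.

We perturb the data slightly, which makes them mixing. Let $V_{t,i}$ be i.i.d.\ uniform on $[-1,1]$ and independent of $X$. Let $K_n=\max\{k:\sigma_k\ge1/n\}$, $T=C_1\log n$ and $\ell=\lceil T\rceil$, where $C_1$ is a large constant. Write $g_T$ for the truncation of $g$ to $[-T,T]$. For $K\le K_n$ set
\[
U_t=S_KX_t+n^{-1}(V_{t,1},\dots,V_{t,K}),\qquad Y_t=g_T(X_{t+r})+n^{-1}V_{t,0}.
\]
Let $f=f_K$ be the density of $U_t$. With $N=\lfloor n/(\ell\log n)\rfloor$ we split the time indices into
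\[
\cI_1=\{\ell,2\ell,\dots,N\ell\},\quad \cI_2=\{(N+1)\ell,\dots,2N\ell\},\quad \cI_3=\{t\in\Z:(2N+1)\ell\le t\le n-r\}.
\]
Then $n'=|\cI_3|\sim n$ and $\tau=N^{-1/2}\log n\asymp n^{-1/2}\log^2n$.

For $j,l\in\Z^K$ put $\omega_j=\omega(j)$, $B_j=j+[-1,1]^K$,
\[
\chi_j(y)=\prod_{i\le K}(1-|y_i-j_i|)_+,\qquad \phi_l(y)=2^{-K/2}e^{\mathrm i\pi l\cdot y},\qquad c_{jl}(f)=\int\chi_jf\,\overline{\phi_l}.
\]
The $\chi_j$ form a partition of unity, and the $\phi_l$ are an orthonormal basis of each $L^2(B_j)$. We only use the indices in $\cJ_K=\{(j,l):\omega_j\ge1/N,\ |l|_\infty\le n^2\}$. Below, $c_1$ is a large constant, and the model class is one of those defined in Section~\ref{sec3}.

\begin{algorithm}[The fitted autoregression]\label{Al1}\
\begin{itemize}
\item[(1)] For $K\le K_n$ and $(j,l)\in\cJ_K$ compute $\hat c_{jl}=N^{-1}\sum_{t\in\cI_1}\chi_j(U_t)\overline{\phi_l(U_t)}$.
\item[(2)] Call a model with densities $\tilde f_K$ compatible if $|c_{jl}(\tilde f_K)-\hat c_{jl}|\le2M_K^{c_1K}\tau\omega_j^{1/2}$ for all these $K,j,l$. Select a compatible model $(\hat\Psi,\hat\nu)$ from the class, or a fixed model if none is found.
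\item[(3)] Let $\hat\mu$ be the stationary law of the pseudo-series $X_t^*=\hat\Psi(X^*_{t-1})+\eps_t^*$, where the $\eps_t^*$ are i.i.d.\ with law $\hat\nu$.
\end{itemize}
\end{algorithm}

Only finitely many coefficients enter step (2). To make the selection measurable, fix a sequence of models whose coefficient vectors are dense among those of the class, and take its first compatible member.

\begin{algorithm}[The impulse response and its bootstrap]\label{Al2}
Fix $K\le K_n$. Let $\tilde f=\tilde f_K$ come from Algorithm~\ref{Al1}, and set $\bar\delta=S_K\delta$ and $\tilde w=\tilde f(\cdot-\bar\delta)/\tilde f$.
\begin{itemize}
\item[(1)] For $(j,l)\in\cJ_K$ and $h=\mathbf 1_{B_j}\overline{\phi_l}$ compute
\[
\hat d_{jl}=\frac1N\sum_{t\in\cI_2}Y_t\,\frac{h(U_t-\bar\delta)-\tilde w(U_t)h(U_t)}{\tilde f(U_t)} .
\]
\item[(2)] Let $\lambda_j=M_K^{c_1K}T\tau\omega_j^{-1/2}$. Set $\tilde d_{jl}=\hat d_{jl}\mathbf 1\{|\hat d_{jl}|>2\lambda_j\}$ on $\cJ_K$ and $\tilde d_{jl}=0$ elsewhere. Define the real functions $\hat\psi_j=\sum_l\tilde d_{jl}\phi_l$ and $\hat\psi=\sum_j\chi_j\hat\psi_j$.
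\item[(3)] Let $\hat\theta$ be the average over $t\in\cI_3$ of
\[
\hat\xi_t=(\tilde w(U_t)-1)Y_t+\hat\psi(U_t)-\int\hat\psi\tilde f .
\]
\item[(4)] Split $\cI_3$ into consecutive blocks $I_i$ of length $b$. If necessary, shorten $\cI_3$ beforehand by fewer than $b$ indices. With independent standard normal $G_i$ set
\[
\hat\theta^*=\hat\theta+\frac1{n'}\sum_iG_i\sum_{t\in I_i}(\hat\xi_t-\hat\theta).
\]
\end{itemize}
\end{algorithm}

We write $\p^*$ and $\cL^*$ for probability and law given the data and the perturbations.

\section{Rates of convergence and asymptotic normality}\label{sec3}
The constants $a,C_0>0$, $L\in(0,1)$ and $\kappa>1$ are fixed. Conditions (A1)--(A3) are in force throughout. Conditions (A4) and (A5) are needed only for impulse responses.

\begin{itemize}
\item[(A1)] $\sigma_k\le C_0M_k^{-ak}$ for all $k$.
\item[(A2)] $\|\Psi(x)-\Psi(x')\|\le L\|x-x'\|$ for all $x,x'$. The innovations are i.i.d.\ and centered.
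\item[(A3)] For every $K$ the vectors $S_K\eps_0$ and $S_K\Psi(X_0)$ have densities $p_K$ and $q_K$ with
\[
p_K\le M_K^K\,\omega,\qquad q_K\le M_K^K\,\omega^\kappa .
\]
\item[(A4)] $p_K\ge M_K^{-K}\omega$ and $|S_K\delta|_1\le u_K$ for every $K$.
\item[(A5)]
\begin{itemize}
\item[(i)] For some $\alpha\in(0,1/2]$ and all $K$, we have $|p_K(y)-p_K(y')|\le M_K^K|y-y'|_1^\alpha\,\omega(y)$ whenever $|y-y'|_1\le1$.
\item[(ii)] $\cL(\eps_0+\delta)\le W\nu$ for some $W<\infty$.
\item[(iii)] $\dim\cH<\infty$, or $\log(1/\sigma_k)/(k^2\log M_k)\to\infty$.
\end{itemize}
\end{itemize}
Let $\cM$ be the class of models which satisfy (A2) and (A3). Let $\cM_+\subseteq\cM$ be those which also satisfy the lower bound in (A4), and $\cM_\alpha\subseteq\cM_+$ those which also satisfy (A5)(i).

For constant $M_k$, Condition (A1) is an exponential decay of the coefficients, as assumed by \cite{kf}. In finite dimension it holds for every $a$ with a suitable $C_0$.

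Condition (A3) involves no smoothness. Its second half says that the regression term is not degenerate. By Lemma~\ref{Lex}, it holds for
\begin{equation}\label{example}
\Psi(x)=\sum_k\rho_k\langle x+\Phi(x),e_k\rangle e_k
\end{equation}
with $M_k$ proportional to $1/\rho_k$. Here $\Phi$ is an arbitrary strict contraction with bounded scores, and $\rho_k$ is nonincreasing and small enough for (A2). The law $\nu$ may be any centered law with a bounded density with respect to independent Gaussian, uniform or Laplace scores. Smoothing operators are included: if $\rho_k\asymp k^{-s}$ and $\sigma_k=e^{-k^2}$, then (A1) holds for every $a$.

Condition (A4) holds, for large enough $M_k$, if $\delta$ has bounded scores and $\nu$ has a density bounded above and below with respect to independent Laplace or logistic scores. For such $\nu$, Condition (A5)(ii) holds if $\sum_k|\langle\delta,e_k\rangle|/\sigma_k<\infty$. In finite dimension it follows from (A3) and (A4).

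In the theorems, $a_0$ and the constant $c_1$ of the algorithms depend only on $\kappa$. The constants $C$ and $C_1$ depend on the class and on $r$. The sample size is assumed to be large.

\begin{theorem}[The stationary law]\label{T1}
Algorithm~\ref{Al1}, run on $\cM$, satisfies
\[
\sup_{\cM}\E\,\md(\hat\mu,\mu)\le C\,n^{-\frac14\min(1,\,a/a_0)}\log^2n .
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{T2}
There is $M_0=M_0(L,\kappa)$ with the following property. If $M_1\ge M_0$ and $13\le d\le\dim\cH$, then there is $c>0$ such that all, possibly randomized, estimates $\check\mu,\check\Psi,\check\nu$ satisfy
\begin{align}
\sup_{\cM_+}\E\,\md(\check\mu,\mu)&\ge c\,n^{-1/4-6/d},\label{lb1}\\
\sup_{\cM_\alpha}\E\int\|\check\Psi-\Psi\|\,\mathrm d\mu&\ge c\,n^{-5/d},\label{lb2}\\
\sup_{\cM_+}\E\,\md(\check\nu,\nu)&\ge c\,n^{-2/d}.\label{lb3}
\end{align}
In particular, if $\dim\cH=\infty$, then neither $\Psi$ nor $\nu$ can be estimated at a polynomial rate. If in addition $a\ge a_0$, the minimax risk for $\mu$ over $\cM$ is $n^{-1/4+o(1)}$.
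\end{theorem}

So a coupling argument which passes through the errors in $\Psi$ and $\nu$ cannot give a polynomial rate uniformly over $\cM$. Resampling the observed curves cannot give one either. Indeed, $S_dX_0$ has a bounded density, so every law with at most $n$ atoms is at distance at least $c\,n^{-1/d}$ from $\mu$, for every $d\le\dim\cH$.

The proof of Theorem~\ref{T1} bounds the error of all compatible models simultaneously. One is therefore free to prefer a compatible model which is close to the kernel estimate. The condition on $q_K$ cannot be dropped: the proof of \eqref{lb3} also applies to $\Psi=0$, where $\mu=\nu$.

\begin{theorem}[Impulse responses]\label{T3}
Assume (A4) and run the algorithms on $\cM_+$. Let $K$ be the largest index $K\le K_n$ with $u_K\le(\log n)/(2a+2a_0)$. Then
\[
\sup_{\cM_+}\E\big[|\hat\theta-\theta|\wedge1\big]\le C\,n^{-\frac12\frac{a}{a+a_0}}\log^3n .
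\]
With $K=K_n$, the risk is at most $n^{-1/2+o(1)}$ if $\log(1/\sigma_k)/u_k\to\infty$, and at most $Cn^{-1/2}\log^3n$ if $\dim\cH<\infty$.
\end{theorem}

Under (A5)(ii), the law of $X_0+\delta$ has a density $w\le W$ with respect to $\mu$. Define
\[
\xi_t=w(X_t)\big(g(X_{t+r})-m(X_t)\big)+m(X_t+\delta)-g(X_{t+r}).
\]

\begin{theorem}[Asymptotic normality and the bootstrap]\label{T4}
Fix a model which satisfies (A1)--(A5). Run the algorithms on $\cM_\alpha$ with $K=K_n$, $b\to\infty$ and $b/n\to0$. Then $s^2=\lim_nn^{-1}\operatorname{Var}(\sum_{t=1}^n\xi_t)$ exists and
\[
\cL\big(\sqrt n(\hat\theta-\theta)\big)\Rightarrow\mathcal N(0,s^2),\qquad
\cL^*\big(\sqrt n(\hat\theta^*-\hat\theta)\big)\Rightarrow\mathcal N(0,s^2)\ \text{ in probability}.
\]
If $s>0$, then
\[
\sup_{z\in\R}\Big|\p^*\big(\sqrt n(\hat\theta^*-\hat\theta)\le z\big)-\p\big(\sqrt n(\hat\theta-\theta)\le z\big)\Big|=o_p(1).
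\]
\end{theorem}

The smoothness required by Theorem~\ref{T4} does not grow with the dimension. Compare this with \eqref{lb2}: over the same class $\cM_\alpha$, in infinite dimension, the operator itself has no polynomial rate.

The results have limitations. The algorithms use the basis, the scales and the constants of the class, and we make no claim about their computational cost. Condition (A1) excludes polynomially decaying scales such as those of Brownian motion. Condition (A4) excludes Gaussian innovations from Theorems~\ref{T3} and~\ref{T4}, but not from Theorem~\ref{T1}. We do not claim that the exponent in Theorem~\ref{T1} is optimal for $a<a_0$, or that the one in Theorem~\ref{T3} is optimal for fixed $a$.

\section{Technical results}\label{sec4}
Throughout, $1\le K\le K_n$. The constant $C$ does not depend on $n$, $K$ or the model. The letter $A$ stands for a factor $M_K^{cK}$, where $c$ depends only on $\kappa$. Both may change from line to line. Since $M_K\ge e$, the factor $A$ absorbs quantities such as $K$, $2^K$, $\sum_j\omega_j^{1/4}$ and $\sum_j\omega_j^{\kappa-1}$.

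We often use $\omega(y+z)\le\omega(y)e^{|z|_1}$. It shows that $\omega$ is within a factor $A$ of $\omega_j$ on $B_j$, and that under (A4) a shift by $\bar\delta$ changes $\omega$ by at most a factor $A$.

Let $\|Z\|_{\exp}=\inf\{c>0:\E e^{|Z|/c}\le2\}$ and $\varsigma_K=\sum_{k>K}u_k\sigma_k$. Let $m_T$ be defined as $m$, with $g_T$ in place of $g$. Both $m$ and $m_T$ are 1-Lipschitz. Because $u_{k+1}\ge u_k+1$, Condition (A1) gives
\begin{equation}\label{tails}
\sum_{k:u_k>t}u_k\sigma_k\le C(1+t)e^{-at},\qquad K_n\le u_{K_n}\le C\log n,\qquad\varsigma_{K_n}\le Cn^{-1}\log^2n .
\end{equation}

\begin{lemma}\label{Lbasic}\
\begin{itemize}
\item[(i)] $f\le A\omega$, and the weak derivatives satisfy $|\partial_if|\le An\omega$. Under (A4), $f\ge\omega/A$. Under (A5)(i), $f$ satisfies the inequality in (A5)(i) with $A$ in place of $M_K^K$.
\item[(ii)] $\big\||S_kX_0|_1\big\|_{\exp}\le Cu_k$, $\big\|\|X_0\|\big\|_{\exp}\le C$ and $\big\|\|X_0-\iota U_0\|\big\|_{\exp}\le C(\varsigma_K+1/n)$.
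\item[(iii)] Under (A4), the variables $(g-g_T)(X_r)$, $(m-m_T)(X_0)$ and $(m-m_T)(X_0+\delta)$ have $L^2$-norm at most $1/n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bar p$ be the convolution of $p_K$ with the uniform law on $[-1/n,1/n]^K$. Then $f=\bar p*q_K$ and $\bar p\le A\omega$. The derivative of a moving average is a difference quotient, so $|\partial_i\bar p|\le An\omega$. The lower bound and the H\"older bound also pass from $p_K$ to $\bar p$. Now (i) follows from $\int e^{|z|_1}q_K\le A$ and its consequence $\int e^{-|z|_1}q_K\ge1/A$.

In the same way $\E e^{|S_KX_0|_1/2}\le A$ for every $K$, and Jensen's inequality gives the first bound in (ii). The other two follow from $\|X_0-\iota S_KX_0\|\le\sum_{k>K}\sigma_k|S_kX_0|_1$. For (iii), note that the shock moves $X_r$ by at most $\|\delta\|\le C$. So the claim follows from (ii) if $C_1$ is large.
\end{proof}

For a stationary sequence $D=(D_t)$ put $v(D)=\max_{k\le n}k^{-1}\operatorname{Var}(D_1+\dots+D_k)$. Its square root is a seminorm.

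\begin{lemma}\label{Lmix}
If $C_1$ is large, the process $O_t=(U_t,Y_t)$ has $\beta$-mixing coefficient $\beta(\ell)\le n^{-10}$. Hence for bounded $h$
\begin{equation}\label{var}
v(h(O))\le2\ell\,\E h(O_0)^2+4n^{-9}\|h\|_\infty^2 .
\end{equation}
\end{lemma}
\begin{proof}
Replace the innovations $\eps_t$, $t\le r$, by an independent copy, and call the resulting processes $X'$ and $O'$. Then $(O_t')_{t\ge\ell}$ has the law of $(O_t)_{t\ge\ell}$ and is independent of $(O_t)_{t\le0}$. Moreover $\|X_t-X_t'\|\le L^{t-r}\|X_r-X_r'\|$ for $t\ge r$.

Condition on all innovations and on $V_{t,i}$, $t\le0$. The two future sequences then have laws which are products of uniform laws. Their total variation distance is at most
\[
n\sum_{t\ge\ell}\big(|S_K(X_t-X_t')|_1+\|X_{t+r}-X'_{t+r}\|\big)\le Cn^2K_nL^{\ell}\|X_r-X_r'\| ,
\]
since $\sigma_K\ge1/n$. Taking expectations bounds $\beta(\ell)$. For \eqref{var}, use Cauchy--Schwarz at lags below $\ell$ and the bound $4\beta(\ell)\|h\|_\infty^2$ for the other covariances.
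\end{proof}

By the coupling lemma of \cite{berbee}, the joint law of the $O_t$, $t\in\cI_1\cup\cI_2\cup\cI_3$, is within $n^{-9}$ in total variation of the law under which the $O_t$, $t\in\cI_1\cup\cI_2$, are i.i.d.\ and independent of $(O_t)_{t\in\cI_3}$. We use the latter law for all statements which involve only $O$.

We need a standard fact. Let $h$ be square integrable on $\R^K$, or periodic. Suppose that shifts of $h$ by $t\in[0,1]$ in coordinate $i$ change it by at most $Dt^\alpha$ in $L^2$. Then for $Q\ge2$
\begin{equation}\label{fact}
\text{the part of $h$ with frequencies $|\zeta_i|>Q$ has $L^2$-norm at most $2DQ^{-\alpha}$.}
\end{equation}
This follows from Plancherel's theorem, because the average of $|e^{\mathrm it\zeta_i}-1|^2$ over $t\in[0,2/Q]$ is at least 1 when $|\zeta_i|>Q$.

The next lemma is the point where the autoregression enters.

\begin{lemma}[Summability of the coefficients]\label{Lwiener}
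For every model in $\cM$ and every $j$,
\[
\sum_l|c_{jl}(f)|\le A\omega_j,\qquad\Big(\sum_{|l|_\infty>n^2}|c_{jl}(f)|^2\Big)^{1/2}\le A\omega_j/n .
\]
In $\cM_\alpha$ we also have $\sum_{|l|_\infty>Q}|c_{jl}(f)|\le A\omega_jQ^{-\alpha}$ for $Q\ge1$.
\end{lemma}
\begin{proof}
For $z\in\Z^K$ let $q_{[z]}$ be the restriction of $q_K$ to $z+[-\frac12,\frac12)^K$. Let $p_{[z]}$ be the restriction of $\bar p$ to $j-z+[-2,2]^K$. Then $F=\sum_zp_{[z]}*q_{[z]}$ equals $f$ on $B_j$. By Cauchy--Schwarz and Plancherel's theorem, its Fourier transform satisfies
\begin{equation}\label{wiener}
\|\widehat F\|_1\le(2\pi)^K\sum_z\|p_{[z]}\|_2\|q_{[z]}\|_2\le A\sum_z\omega_{j-z}\,\omega_z^\kappa\le A\omega_j\sum_z\omega_z^{\kappa-1}\le A\omega_j .
\end{equation}
The Fourier transform of $\chi_j$ has modulus $\prod_i\gamma_0(\zeta_i)$, where $\gamma_0(t)=(2\sin(t/2)/t)^2$. Hence
\[
|c_{jl}(f)|\le\int|\widehat F(\zeta)|\prod_i\gamma_0(\pi l_i-\zeta_i)\,\mathrm d\zeta .
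\]
The sum $\sum_{k\in\Z}\gamma_0(\pi k-t)$ is bounded by an absolute constant. This proves the first claim.

The function $\chi_jf$ vanishes on the boundary of $B_j$, and its partial derivatives have $L^2$-norm at most $An\omega_j$. So the second claim follows from Parseval's identity.

For the third claim we may assume $Q\ge2$. If $|t|\le Q$, then $\sum_{|k|>Q}\gamma_0(\pi k-t)$ is at most an absolute constant times $1/Q$. Therefore
\[
\sum_{|l_i|>Q}|c_{jl}(f)|\le AQ^{-1}\|\widehat F\|_1+A\int_{|\zeta_i|>Q}|\widehat F| .
\]
Shifts by $t$ change $p_{[z]}$ by at most $A\omega_{j-z}(t^\alpha+t^{1/2})$ in $L^2$, where the second term comes from the boundary of the cube. Inserting \eqref{fact} into the computation \eqref{wiener} bounds the last integral by $A\omega_jQ^{-\alpha}$. Finally, sum over $i$.
\end{proof}

From now on $Q=n^{1/(5K)}$. Put $\varrho=Q^{-\alpha}$ if the class is $\cM_\alpha$, and $\varrho=1$ otherwise. In both cases $\varrho\ge n^{-1/10}$.

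\begin{proposition}\label{Pfit}
With probability at least $1-n^{-2}$, Algorithm~\ref{Al1} finds a compatible model, and every compatible model satisfies the following bounds. For all $K\le K_n$ and all $j$, with $\Delta=\tilde f_K-f_K$,
\begin{equation}\label{fit}
\sup_l|c_{jl}(\Delta)|\le A\tau\omega_j^{1/2},\qquad\sum_l|c_{jl}(\Delta)|\le CA\varrho\,\omega_j^{3/4},\qquad\int\frac{\Delta^2}{\omega}\le CA\tau\varrho .
\end{equation}
\end{proposition}
\begin{proof}
The summands of $\hat c_{jl}$ are bounded by 1 and have variance at most $A\omega_j$. We have $|\cJ_K|\le n^{3K}$, and $1/N\le(\omega_j/N)^{1/2}$ on $\cJ_K$. Apply Bernstein's inequality at level $7K\log n$ and a union bound. With probability at least $1-n^{-2}$ we obtain
\[
|\hat c_{jl}-c_{jl}(f)|\le M_K^{c_1K}\tau\omega_j^{1/2}\qquad\text{for all }K\le K_n,\ (j,l)\in\cJ_K .
\]
The true model then meets the constraints with half the tolerance. So some member of the dense sequence is compatible.

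The first bound in \eqref{fit} now holds on $\cJ_K$. Outside $\cJ_K$ it follows from Lemma~\ref{Lwiener}, applied to $f$ and $\tilde f$, because then $\omega_j<1/N$ or $|l|_\infty>n^2$.

For $\varrho=1$ the second bound is part of Lemma~\ref{Lwiener}. In $\cM_\alpha$, the frequencies $|l|_\infty>Q$ contribute at most $A\omega_j\varrho$. There are at most $3^Kn^{1/5}$ other frequencies, and they contribute at most
\[
A\min\big(\omega_j,\ n^{1/5}\tau\omega_j^{1/2}\big)\le A\omega_j^{3/4}(n^{1/5}\tau)^{1/2}\le CA\varrho\,\omega_j^{3/4}.
\]
Finally, at most $2^K$ of the $\chi_j$ are nonzero at any point. Parseval's identity and the first two bounds give
\[
\int\frac{\Delta^2}\omega\le A\sum_j\omega_j^{-1}\sum_l|c_{jl}(\Delta)|^2\le CA\tau\varrho\sum_j\omega_j^{1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $h$ be 1-Lipschitz. For $y\in\R^K$ put $h_K(y)=h(\iota y)-h(\iota y-\sigma_Ky_Ke_K)$. Then $|h_K(y)|\le\sigma_K|y_K|$ and
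\[
\int h\,\mathrm d\mu=h(0)+\sum_K\E h_K(S_KX_0).
\]
The same expansion holds for $\hat\mu$. By Lemma~\ref{Lbasic}, the $K$th terms of the two expansions differ by at most $Cu_K\sigma_K$. For $K\le K_n$, replacing $S_KX_0$ by $U_0$ changes a term by at most $C/n$. On the event of Proposition~\ref{Pfit},
\[
\Big|\int h_K\Delta\Big|\le\sigma_K\Big(\int y_K^2\,\omega\Big)^{1/2}\Big(\int\frac{\Delta^2}{\omega}\Big)^{1/2}\le C\sigma_Ke^{a_0u_K}\tau^{1/2}
\]
for a suitable $a_0=a_0(\kappa)$.

Let $t=\log(1/\tau)/(2a_0)$. There are at most $t$ indices with $u_K\le t$. For those with $K\le K_n$, the last bound is at most $C\tau^{\min(1,a/a_0)/2}$ by (A1). By \eqref{tails}, the indices with $u_K>t$ or $K>K_n$ contribute at most $C(1+t)\tau^{a/(2a_0)}+Cn^{-1}\log^2n$ in total. These bounds are uniform in $h$, and $\tau^{1/2}\asymp n^{-1/4}\log n$. Outside the event of Proposition~\ref{Pfit} we use $\md(\hat\mu,\mu)\le C$.
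\end{proof}

We turn to impulse responses and assume (A4). Define
\[
w_K=\frac{f(\cdot-\bar\delta)}{f},\qquad m_K(y)=\E[Y_0\mid U_0=y],\qquad\theta_K=\E[(w_K(U_0)-1)Y_0].
\]
Then $w_K\le A$, $\tilde w\le A$ and $|m_K|\le T$. Moreover,
\begin{equation}\label{wdiff}
|w_K-\tilde w|\le A\big(|\Delta(\cdot-\bar\delta)|+|\Delta|\big)/\omega .
\end{equation}
The function which $\hat\psi$ estimates is
\[
\psi=\tilde m(\cdot+\bar\delta)-\tilde w\,\tilde m,\qquad\text{where }\tilde m=m_Kf/\tilde f .
\]
It satisfies $|\psi|\le AT$. For integrable $h$,
\begin{equation}\label{adjoint}
\int\psi h=\int\tilde m\,\big(h(\cdot-\bar\delta)-\tilde wh\big),\qquad\text{and in particular }\int\psi\tilde f=0 .
\end{equation}
We write $\E^\circ$ for the expectation with $\tilde f$ and $\hat\psi$ held fixed.

\begin{lemma}\label{Lbias}
We have $|\theta_K-\theta|\le Cu_K(\varsigma_K+1/n)$. Moreover, on an event of probability at least $1-2n^{-2}$ which is determined by $\cI_1\cup\cI_2$,
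\[
|\E^\circ\hat\xi_t-\theta_K|\le CAT\tau\varrho,\qquad\int\hat\psi^2\omega\le AT^2,\qquad\|\hat\psi\|_\infty\le ATn .
\]
\end{lemma}
\begin{proof}
Let $D=\|X_0-\iota U_0\|$. The quantity $\E[w_K(U_0)Y_0]=\E[w_K(U_0)m_T(X_0)]$ differs by at most $\E[w_K(U_0)D]$ from
\[
\E[w_K(U_0)m_T(\iota U_0)]=\E\,m_T(\iota U_0+\iota\bar\delta).
\]
This in turn differs from $\E m_T(X_0+\delta)$ by at most $\E D+\varsigma_K$. The weight $w_K(U_0)$ has mean 1 and is at most $A$, so Jensen's inequality gives $\E[w_K(U_0)D]\le\|D\|_{\exp}\log(2A)$. The first claim now follows from Lemma~\ref{Lbasic}.

Let $d_{jl}=\int_{B_j}\psi\overline{\phi_l}$. By \eqref{adjoint}, $\hat d_{jl}$ is unbiased for $d_{jl}$ given $\tilde f$. Its summands are bounded by $AT/\omega_j$. They vanish outside $\{U_t\in B_j\cup(B_j+\bar\delta)\}$, an event of probability at most $A\omega_j$. As in Proposition~\ref{Pfit}, Bernstein's inequality gives $|\hat d_{jl}-d_{jl}|\le\lambda_j$ on $\cJ_K$ with probability at least $1-n^{-2}$. We work on this event and on that of Proposition~\ref{Pfit}.

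A retained coefficient has $|d_{jl}|\ge\lambda_j$, and a discarded coefficient in $\cJ_K$ has $|d_{jl}|\le3\lambda_j$. If $\omega_j<1/N$, then $|d_{jl}|\le AT\le AT\tau\omega_j^{-1/2}$. Consequently
\begin{equation}\label{thr}
|\tilde d_{jl}-d_{jl}|\le|d_{jl}|\ \text{ for all }j,l,\qquad|\tilde d_{jl}-d_{jl}|\le AT\tau\omega_j^{-1/2}\ \text{ if }|l|_\infty\le n^2 .
\end{equation}
Thus $\|\hat\psi_j\|_{L^2(B_j)}\le AT$ and $\sum_l|\tilde d_{jl}|\le2\lambda_j^{-1}\sum_l|d_{jl}|^2\le ATn$. Since $\hat\psi^2\le\sum_j\chi_j\hat\psi_j^2$, the two bounds on $\hat\psi$ follow.

It remains to bound the bias. By \eqref{adjoint},
\[
-\int\psi\Delta=\int\psi f=\int m_Kf\,(w_K-\tilde w)\,\frac f{\tilde f},
\]
whereas $\E^\circ[(w_K-\tilde w)(U_0)Y_0]=\int m_Kf(w_K-\tilde w)$. This gives the exact identity
\begin{equation}\label{identity}
\E^\circ\hat\xi_t-\theta_K=\int(\psi-\hat\psi)\Delta-\int m_Kf\,(w_K-\tilde w)\,\frac\Delta{\tilde f}.
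\end{equation}
By \eqref{wdiff} and Cauchy--Schwarz, the second integral is at most $AT\int\Delta^2/\omega\le CAT\tau\varrho$ in absolute value. The first integral equals
\[
\sum_j\int_{B_j}(\psi-\hat\psi_j)\chi_j\Delta=\sum_{j,l}(d_{jl}-\tilde d_{jl})\,\overline{c_{jl}(\Delta)} .
\]
By \eqref{thr} and \eqref{fit}, the terms with $|l|_\infty\le n^2$ contribute at most $CAT\tau\varrho\sum_j\omega_j^{1/4}$. By Cauchy--Schwarz and Lemma~\ref{Lwiener}, the other terms contribute at most $ATn^{-1}\sum_j\omega_j$. Since $1/n\le\tau\varrho$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
On the event of Lemma~\ref{Lbias}, inequality \eqref{var} gives $v(\hat\xi)\le CAT^2\ell$. After enlarging $a_0$, we obtain for every $K\le K_n$
\[
\E\big[|\hat\theta-\theta|\wedge1\big]\le Cu_K(\varsigma_K+1/n)+Ce^{a_0u_K}n^{-1/2}\log^3n .
\]
For the stated choice of $K$, the second term has the asserted order. So has the first, by \eqref{tails} with $t=(\log n)/(2a+2a_0)$ if $K<K_n$, and by the bound on $\varsigma_{K_n}$ if $K=K_n$.

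Now take $K=K_n$. If $\log(1/\sigma_k)/u_k\to\infty$, then $u_{K_n}=o(\log n)$. In finite dimension $u_{K_n}$ is bounded. This proves the last two claims.
\end{proof}

For Theorem~\ref{T4} we take $K=K_n$. Condition (A5)(iii) gives $Ku_K=o(\log n)$. Hence $(\log n)/K$ dominates both $u_K$ and $\log\log n$, and
\begin{equation}\label{slack}
A\varrho\,(\log n)^c\to0\qquad\text{for every factor $A$ and every }c .
\end{equation}
Put $m^0=m_T\circ\iota$ and
\[
\psi^0=m^0(\cdot+\bar\delta)-w_Km^0,\qquad\xi_t^0=(w_K(U_t)-1)Y_t+\psi^0(U_t).
\]

\begin{lemma}\label{Linfl}
Under the assumptions of Theorem~\ref{T4}, $v(\xi^0-\xi)\to0$. Moreover, $v(\hat\xi-\xi^0)\to0$ under $\E^\circ$, uniformly on the event of Lemma~\ref{Lbias}.
\end{lemma}
\begin{proof}
For every bounded $h$,
\[
\E[w(X_0)h(U_0)]=\E h(U_0+\bar\delta)=\E[w_K(U_0)h(U_0)].
\]
Thus $w_K(U_0)=\E[w(X_0)\mid U_0]\le W$. Approximate $w$ in $L^2(\mu)$ by a bounded Lipschitz function $w'$. Then $w'(\iota U_0)\to w'(X_0)$ in $L^2$. Since the conditional expectation is the best approximation, $w_K(U_0)\to w(X_0)$ in $L^2$.

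By Lemma~\ref{Lbasic} and \eqref{tails},
\[
\xi_t^0-\xi_t=\big(w_K(U_t)-w(X_t)\big)\big(g(X_{t+r})-m(X_t)\big)+D_t,
\]
where $\|D_t\|_2=\mathcal O(n^{-1}\log^2n)$. Hence $v(D)\le n\|D_0\|_2^2\to0$. Let $\cF_t$ be generated by the innovations and perturbations up to time $t$. Given $\cF_t$, the factor $g(X_{t+r})-m(X_t)$ has mean zero, and by (A2) it has bounded variance. So the products are uncorrelated at lags of at least $r$, and their variance tends to zero. This proves the first claim.

Write $\|h\|_\omega^2=\int h^2\omega$. By \eqref{wdiff} and \eqref{fit}, $\|\tilde w-w_K\|_\omega^2\le CA\tau$ and $\|\tilde m-m_K\|_\omega^2\le CAT^2\tau$. Lemma~\ref{Lbasic} gives $\|m_K-m^0\|_\omega\le CAn^{-1}\log^2n$. Hence $\|\psi-\psi^0\|_\omega^2\le CAT^2\tau$.

By Lemma~\ref{Lbasic}(i), $\psi^0$ is bounded by $AT$ and is $\alpha$-H\"older with constant $CAT$. Apply \eqref{fact} to the periodic extension of $\psi^0$ from $B_j$. Together with \eqref{thr} this yields
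\[
\sum_{|l|_\infty>Q}|\tilde d_{jl}-d_{jl}|^2\le2\|\psi-\psi^0\|_{L^2(B_j)}^2+CAT^2\varrho^2 .
\]
Again by \eqref{thr},
\[
\sum_{|l|_\infty\le Q}|\tilde d_{jl}-d_{jl}|^2\le AT^2\min\big(1,\ n^{1/5}\tau^2/\omega_j\big)\le AT^2n^{1/10}\tau\omega_j^{-1/2}.
\]
Multiply both bounds by $\omega_j$ and sum over $j$. We get $\|\hat\psi-\psi\|_\omega^2\le CAT^2\varrho^2$. So, up to an additive constant, $\hat\xi_t-\xi_t^0$ has second moment at most $CAT^2\varrho^2$ and is bounded by $ATn$. Now use \eqref{var} and \eqref{slack}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
By Lemma~\ref{Lbias}, \eqref{tails} and \eqref{slack}, $\E^\circ\hat\xi_t=\theta+o(n^{-1/2})$ with probability tending to one. Since $\E\xi_t=\theta$, Lemma~\ref{Linfl} gives
\[
\sqrt{n'}\,(\hat\theta-\theta)=\frac1{\sqrt{n'}}\sum_{t\in\cI_3}(\xi_t-\theta)+o_p(1).
\]
The variable $\xi_t$ is $\cF_{t+r}$-measurable. For $t\ge0$ we have $\E[\xi_t\mid\cF_0]=\E[m(X_t+\delta)-m(X_t)\mid\cF_0]$, which is within $CL^t$ of $\theta$ in $L^2$ by (A2). These distances are summable. The decomposition of \cite{gordin} therefore gives
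\[
\xi_t-\theta=\eta_t+H_t-H_{t+1},
\]
where $H$ is stationary and square integrable, and $\eta$ is a stationary, ergodic, square integrable martingale difference sequence. The martingale central limit theorem proves the first assertion, with $s^2=\E\eta_0^2$.

For a sequence $D$ with mean $\bar D$ over $\cI_3$, let
\[
\hat s(D)^2=\frac1{n'}\sum_i\Big(\sum_{t\in I_i}(D_t-\bar D)\Big)^2 .
\]
This is the batch means estimate of \cite{carlstein}. The conditional law of $\sqrt{n'}(\hat\theta^*-\hat\theta)$ is exactly $\mathcal N(0,\hat s(\hat\xi)^2)$. The functional $\hat s$ is a seminorm, and $\E\hat s(D)^2\le v(D)$ for stationary $D$. So Lemma~\ref{Linfl} gives $\hat s(\hat\xi)-\hat s(\xi)=o_p(1)$. The term $H_t-H_{t+1}$ has $\E\hat s^2\le4\E H_0^2/b\to0$.

It remains to show that $\hat s(\eta)\to s$ in probability. Truncating and recentering $\eta$ changes $\hat s$ by an arbitrarily small amount in $L^2$, so we may assume that $\eta$ is bounded. The centering by $\bar\eta$ changes $\hat s(\eta)^2$ by $b\bar\eta^2=\mathcal O_p(b/n)$. The diagonal terms converge to $\E\eta_0^2$ by the ergodic theorem. The off-diagonal terms form a martingale with variance $\mathcal O(b/n)$. This proves the second assertion. The last one follows from P\'olya's theorem.
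\end{proof}

\appendix
\section{Appendix}\label{app}

\begin{lemma}\label{Lex}
Let $\Psi$ be given by \eqref{example} with $\rho_1\ge\rho_2\ge\dots>0$. Assume that $\Phi$ has Lipschitz constant $L_0<1$, that $\rho_1(1+L_0)\le L$, and that $|\langle\Phi(x),e_k\rangle|\le B\sigma_k$ for all $x$ and $k$. Let $\nu\le B\nu_0$ be centered, where under $\nu_0$ the scores are independent with densities at most $Be^{-|y|}$. Then (A2) and (A3) hold with $\kappa=1/\rho_1$ and $M_K=C'/\rho_K$, where $C'$ depends only on $\rho_1$, $L_0$ and $B$.
\end{lemma}
\begin{proof}
Only the bound on $q_K$ needs an argument. Let $Z=\Psi(X_{-1})$. Iterating \eqref{model} gives
\[
|S_KZ|_1\le\sum_{i\ge1}\rho_1^i\big(|S_K\eps_{-i}|_1+BK\big).
\]
By Jensen's inequality, $\E e^{\rho_1^i|S_K\eps_0|_1}\le(\E e^{\rho_1|S_K\eps_0|_1})^{\rho_1^{i-1}}$. Hence $\E e^{|S_KZ|_1}\le C_2^K$, with $C_2$ depending only on $\rho_1$ and $B$.

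At the cost of a factor $B$ we may give $\eps_0$ the law $\nu_0$. Condition on $Z$ and on the scores of $\eps_0$ beyond $K$. Then $y=S_KX_0$ has density at most $B^Ke^{|S_KZ|_1}\omega(y)$, and $z=S_K\Psi(X_0)$ is a function of $y$.

In unscaled coordinates, this function is the identity plus an $L_0$-Lipschitz map, followed by multiplication with $\rho_1,\dots,\rho_K$. It is therefore injective, and it multiplies volumes by at least $(\rho_K(1-L_0))^K$. Rescaling the coordinates does not change this ratio. Finally, $|y|_1\ge|z|_1/\rho_1-BK$. So
\[
q_K(z)\le B\Big(\frac{BC_2e^B}{\rho_K(1-L_0)}\Big)^Ke^{-|z|_1/\rho_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We place matching oscillations into the innovation and into the regression term, so that their product shows up in $\mu$. A random perturbation of $\Psi$ then prevents the data from separating the two factors. In this proof, constants may depend on $d$, $L$, $\kappa$ and $\sigma_1,\dots,\sigma_d$.

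\emph{Step 1: the models.} Let $\rho=\min(L,1/\kappa)/2$. Let $\varpi$ be the density of the sum of a standard Laplace variable and an independent uniform variable on $[-\frac12,\frac12]$. Then $\frac14e^{-|y|}\le\varpi(y)\le e^{-|y|}$ and $|\varpi'|\le\varpi$. Every positive integer multiple of a variable with density $\varpi$ is uniform modulo 1.

The scores beyond $d$ will be independent AR(1) processes with coefficient $\rho$ and innovation density $\varpi$. They are the same in all models and independent of $y_t=S_dX_t$, so we ignore them. We also write $\varpi$ for the product density on $\R^d$.

For a small constant $c_0$ set
\begin{gather*}
Q=\lceil n^{1/(2d)}\rceil,\qquad\mathbb L=\{Q+1,\dots,2Q\}^d,\qquad D=Q^d,\\
\beta=c_0(D\log D)^{-1/2},\qquad\gamma=n^{-5/d},\qquad R=\lceil1/(c_0\gamma)\rceil .
\end{gather*}
For $s\in\R^{\mathbb L}$ let $P_s(v)=\sum_{l\in\mathbb L}s_l\cos(2\pi l\cdot v)$. Products of such vectors are taken entrywise. We use the Salem--Zygmund inequality \citep[Chapter 6]{kahane} in the following form. If $|t_l|\le2$ for all $l$, then all but a fraction $o(1)$ of the sign vectors $s$ satisfy
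\begin{equation}\label{SZ}
\|P_{st}\|_\infty\le C(D\log D)^{1/2}.
\end{equation}
Fix a sign vector $s^0$ which satisfies \eqref{SZ} for the $d$ choices $t_l=l_i/l_1$. Define
\[
F(v)=v+\beta\sum_{l\in\mathbb L}s_l^0\,\frac{\sin(2\pi l\cdot v)}{2\pi l_1}\,(1,0,\dots,0).
\]
Then $F-\id$ is periodic with mean zero and has Lipschitz constant at most $Cc_0$. For small $c_0$, $F$ is a diffeomorphism which commutes with integer shifts, and its Jacobian is $1+\beta P_{s^0}$. So $F^{-1}$ maps the uniform law modulo 1 to the law with density $1+\beta P_{s^0}$.

Let $\Lambda\colon\R^d\to[0,1]$ be Lipschitz, equal to 1 on $[-\frac12,\frac12]^d$ and zero outside $(-1,1)^d$. Let $\zeta_z$, $z\in\Z^d$, be i.i.d.\ uniform on $[0,1]^d$, and put
\[
\Xi(v)=\sum_z\Lambda(v-z)\zeta_z .
\]
This field is bounded and Lipschitz, uniformly in $\zeta$. For each $v$ some weight equals 1, so $\Xi(v)$ is exactly uniform modulo 1. Points at sup-distance at least 2 involve disjoint sets of the $\zeta_z$.

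For a sign vector $s$ with $|\beta P_s|\le1/2$, the model $(s,\zeta)$ is
\begin{equation}\label{lbmodel}
y_t=Z_t+\eta_t,\qquad Z_t=R^{-1}F^{-1}\big(R\rho\,y_{t-1}+\Xi(y_{t-1}/\gamma)\big),
\end{equation}
where $\eta_t$ has the symmetric density $\varpi(y)(1+\beta P_s(Ry))$. Note that $R\eta_t$ modulo 1 has density $1+\beta P_s$.

As a function of $y_{t-1}$, the difference $Z_t-\rho y_{t-1}$ is bounded by $C/R$ and has Lipschitz constant at most $Cc_0$. For small $c_0$ and large $n$, Lemma~\ref{Lex} applies with $\rho_k=\rho$, $L_0=1/2$ and $B=2$. Hence all these models lie in $\cM_+$ if $M_1\ge M_0$, and $M_0$ depends only on $\rho$. Let $\mu_{s,\zeta}$ be the stationary law.

\emph{Step 2: redrawing the field.} Start \eqref{lbmodel} from $y_0\sim\varpi$. Let $\p_s$ be the law of $y_0,\dots,y_{n^2}$ when $\zeta$ is drawn once. Let $\tilde\p_s$ be the law when $\zeta$ is drawn afresh at every step.

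Reveal each $\zeta_z$ only when it is needed. Then the two chains can be run identically until a point comes within $2\gamma$ of an earlier point. The transition densities are bounded, so
\begin{equation}\label{TV}
\|\p_s-\tilde\p_s\|_{TV}\le Cn^4\gamma^d=C/n .
\end{equation}
Next, fix $\zeta$. The segment $y_n,\dots,y_{2n}$ is within $n^CL^n$ in total variation of a stationary sample. To see this, use the same innovations up to time $n-1$, and note that a shift by $z$ changes the innovation density by at most $CRQ|z|$ in $L^1$. We may therefore treat this segment as the data.

Let $\varphi_l(y)=\cos(2\pi R\,l\cdot y)$. Under $\tilde\p_s$ the variables $Ry_t$ modulo 1, $t\ge1$, are i.i.d.\ with density $(1+\beta P_{s^0})*(1+\beta P_s)$. Hence the average of $\varphi_l(y_t)$ over $1\le t\le n^2$ is within $1/n$ in $L^1$ of
\[
a_l(s)=\beta^2s_ls_l^0/4 .
\]
For fixed $\zeta$, the same average is within $CRQ/n$ in $L^1$ of $\int\varphi_l\,\mathrm d\mu_{s,\zeta}$. This follows from the contraction property and the Efron--Stein inequality, since $\varphi_l$ has Lipschitz constant at most $CRQ$. With \eqref{TV} and $d\ge13$ we obtain, uniformly in $s$,
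\begin{equation}\label{coef}
\E_\zeta\sum_{l\in\mathbb L}\Big|\int\varphi_l\,\mathrm d\mu_{s,\zeta}-a_l(s)\Big|\le CDRQ/n=o(1/\log n).
\end{equation}

\emph{Step 3: the information in the data.} Under $\tilde\p_s$ the transition density is
\[
k_s(y'\mid y)=\E_y\big[\varpi(y'-Z)\{1+\beta P_s(R(y'-Z))\}\big],
\]
where $Z$ is given by \eqref{lbmodel} with $y_{t-1}=y$ and a fresh field. This formula defines $k_s$ for every vector $s$, including $s=0$.

We have $|Z-\rho y|\le C$, and $RZ$ modulo 1 has a density bounded by 2. So the measure $\E_y[\varpi(y'-Z);\,RZ\bmod1\in\cdot\,]$ has a density bounded by $C\omega(y'-\rho y)$. Averaging over all sign vectors and applying Bessel's inequality gives
\[
2^{-D}\sum_s(k_s-k_0)^2(y'\mid y)\le\beta^2\sum_l\big|\E_y[\varpi(y'-Z)e^{2\pi\mathrm iRl\cdot Z}]\big|^2\le C\beta^2\omega(y'-\rho y)^2 .
\]
Since $k_0(y'\mid y)\ge c\,\omega(y'-\rho y)$, the quantity
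\[
I(s)=\iint\frac{(k_s-k_0)^2}{k_0}(y'\mid y)\,\omega(y)\,\mathrm dy'\,\mathrm dy
\]
has average at most $C\beta^2$.

Consequently, at least half of the sign vectors satisfy $I(s)\le C\beta^2$ and \eqref{SZ} with $t\equiv1$ and with $t=s^0$. For small $c_0$ they have $|\beta P_s|\le1/2$. A Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ points. So we can select among these vectors a set $\Theta$ with $|\Theta|\ge e^{D/8}/2$ and pairwise Hamming distances at least $D/4$.

For $s\in\Theta$, each $y_t$ has density at most $C\omega$ under $\tilde\p_s$, because $\E e^{|Z_t|_1}\le C$ as in Lemma~\ref{Lex}. By the chain rule, the Kullback--Leibler divergence of $\tilde\p_s$ from $\tilde\p_0$ for $y_0,\dots,y_{2n}$ is at most
\[
CnI(s)\le Cn/(D\log D)=o(D),
\]
as $D\ge\sqrt n$. Fano's inequality \citep[Chapter 2]{tsy} bounds the probability of recovering a uniformly chosen $s\in\Theta$ by $(o(D)+\log2)/\log|\Theta|=o(1)$. By Step 2, the same holds for stationary data from the model $(s,\zeta)$ with random $\zeta$.

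\emph{Step 4: proof of \eqref{lb1}.} For $s',s''\in\Theta$ consider the test function
\[
h_{s's''}=\sum_l(s_l'-s_l'')s_l^0\,\varphi_l .
\]
By \eqref{SZ} and Bernstein's inequality for trigonometric polynomials, its Lipschitz constant is at most $\Gamma=CRQ(D\log D)^{1/2}$. Put $a(s)[h_{s's''}]=\sum_l(s_l'-s_l'')s_l^0a_l(s)$. For $s'\ne s''$,
\[
a(s')[h_{s's''}]-a(s'')[h_{s's''}]=\frac{\beta^2}4\sum_l(s_l'-s_l'')^2\ge\frac{\beta^2D}4=\frac{c_0^2}{4\log D}.
\]
Given an estimate $\check\mu$, at most one $s\in\Theta$ can therefore satisfy
\[
\Big|\int h_{s's''}\,\mathrm d\check\mu-a(s)[h_{s's''}]\Big|<\beta^2D/8\qquad\text{for all }s',s''\in\Theta .
\]
Suppose that $\md(\check\mu,\mu_{s,\zeta})<\beta^2D/(16\Gamma)$. By \eqref{coef}, the true $s$ then has this property outside an event of probability $o(1)$, and it is recovered. By Step 3, with probability tending to one,
\[
\md(\check\mu,\mu_{s,\zeta})\ge\frac{\beta^2D}{16\Gamma}\ge\frac{c}{RQ\sqrt D\,(\log D)^{3/2}}\ge c\,n^{-1/4-6/d}.
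\]
The supremum of the risk is at least its average over $(s,\zeta)$. This proves \eqref{lb1}.

\emph{Step 5: proof of \eqref{lb2}.} Use \eqref{lbmodel} with $F=\id$ and innovation density $\varpi$. These models lie in $\cM_\alpha$, after enlarging $M_0$ if necessary. Their stationary densities are bounded below on $[0,1]^d$, uniformly in $\zeta$. So it is enough to bound the risk from below uniformly over points $x$ with $y=S_dx\in[0,1]^d$.

Choose $z$ with $\Lambda(y/\gamma-z)=1$, and replace $\zeta_z$ by an independent copy $\zeta_z'$. With the same start and the same innovations, the two chains agree up to time $2n$, except with probability at most $Cn\gamma^d=o(1)$. When they agree, they produce the same estimate. But the two values of $\Psi(x)$ differ by at least $c|\zeta_z-\zeta_z'|/R$. By symmetry, the error is at least $c/R\ge c\,n^{-5/d}$ with probability bounded away from zero. Step 2 transfers this to stationary data.

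\emph{Step 6: proof of \eqref{lb3}.} Now take $Q=\lceil n^{1/d}\rceil$, $R=1$ and $Z_t=\rho y_{t-1}$. Choose $\Theta$ as in Step 3, requiring only \eqref{SZ} with $t\equiv1$. The data are a function of $y_0$ and $2n$ innovations. Their divergence from the case $s=0$ is at most $n\beta^2D=o(D)$.

The test function $\sum_l(s_l-s_l')\varphi_l$ separates the innovation laws of distinct $s,s'\in\Theta$ by at least $\beta D/2$. Its Lipschitz constant is at most $CQ(D\log D)^{1/2}$. So these laws are at Mallows distance at least $c/(Q\log D)\ge c\,n^{-2/d}$, and Fano's inequality gives \eqref{lb3}.

The final assertions of the theorem follow by letting $d\to\infty$ and using Theorem~\ref{T1}.
\end{proof}

\end{document}
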